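# MESH-INDEPENDENT SOLUTION BEHAVIOUR FOR QUASI-VARIATIONAL INEQUALITIES OF OBSTACLE TYPE

Claude

*Autonomous unpublished manuscript*

Abstract. – *We consider elliptic quasi-variational inequalities with continuously differentiable data, in which one component of the unknown is restricted by an obstacle, or by two separated obstacles, moving with the solution. The derivative of this motion is compact, but need not be small or order preserving. For consistent Lagrange finite element approximations on shape-regular meshes, a solution is shown to be strongly regular if and only if the discrete problems are strongly regular near it, with neighbourhoods and Lipschitz moduli independent of the mesh. In this case, if the parameters act densely, limits of discrete subgradients of a smooth objective are Clarke subgradients for the continuous problem. Under strict complementarity, the semismooth Newton method converges locally at a mesh-independent rate. With two constrained components the equivalence fails, already for linear elements.*

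Keywords: Quasi-variational inequalities, strong regularity, finite elements, sensitivity analysis.

## INTRODUCTION

Outrata [17] proved that the solution of a finite-dimensional implicit complementarity problem is locally unique, lipschitzian and directionally differentiable whenever a certain convex hull of matrices contains no singular element. In mechanics such problems are discretizations of elliptic quasi-variational inequalities (QVI's), and the derivatives are used to optimize the underlying continuum [12]. One therefore wants to know whether the hypothesis persists as the mesh is refined, and what the computed derivatives mean in the limit.

For smooth equations these questions are answered by the theory of Brezzi, Rappaz and Raviart [4]. That theory and its nonsmooth extension [3] treat the discretization as a perturbation with a small Lipschitz constant. This is not possible for obstacle problems. The discrete contact set differs from the continuous one, and scattered contact nodes can create additional terms in the limit, as small holes do in [6].

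Stability of continuous QVI's is known under smallness conditions [2, 20] or under order and concavity conditions [5]. The work closest to ours is [1]. It analyses a Newton method for QVI's in function space, obtains an iteration bound free of discretization quantities under a contraction hypothesis, and observes mesh independence numerically. Mesh-independence theorems for coercive control problems and for complementarity in Lebesgue spaces are given in [8, 11]. To our knowledge, it has not been shown that strong regularity alone passes from an obstacle problem to its discretizations, even when the obstacle is fixed.

Under assumptions (A1)–(A4) of Section 1 we obtain the following results.

(i) Strong regularity is equivalent to mesh-independent strong regularity of the discrete problems. It implies the hypothesis of [17] on all fine meshes, and an error estimate (Theorem 2.1). No strict complementarity, regularity of the free boundary or discrete maximum principle is needed.

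(ii) At a strongly regular solution with densely acting parameters, the limits of the discrete subgradients generate exactly the Clarke gradient of the continuous reduced objective (Theorem 3.1).

(iii) At a strongly regular, strictly complementary solution, the discrete derivatives converge and Newton's method is mesh-independent (Theorem 3.2).

Theorem 4.1 shows that (i) becomes false without the assumption (A3) that only one component is constrained.

We recall two notions.

DEFINITION 1 [13]: The *Kummer derivative* of a lipschitzian map $S$ at $x_0$ in the direction $k$ is the set of all norm limits of $(S(x_n+t_nk)-S(x_n))/t_n$ with $x_n\to x_0$, $t_n\downarrow0$.

DEFINITION 2 [15]: Closed convex sets $K_h$ *Mosco-converge* to $K$ if each point of $K$ is a norm limit of points $z_h\in K_h$, and all weak limits of subsequences of points $z_h\in K_h$ lie in $K$.

Order relations between functions are understood componentwise and almost everywhere. A function lies *between* $u$ and $v$ if it lies between their minimum and their maximum. We write $u\sqcap v$ for the pointwise median of $0,u,v$. This operation is associative and continuous in $H^1$. Constants $c$ never depend on the mesh size.

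## 1. PROBLEM FORMULATION AND PRELIMINARIES

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded polyhedral Lipschitz domain, with a shape-regular sequence of conforming simplicial meshes of size $h\to0$. Let $\Gamma_D$ be a fixed, possibly empty, union of closed boundary faces of every mesh. Put
$$V=\{v\in H^1(\Omega;\mathbb R^m)\mid v=0\text{ on }\Gamma_D\},\qquad Z=V\times V^*.$$
Let $X$ be a Hilbert space and $K\subset V$ a nonempty closed convex set. Let $F$ and $\Phi$ be $C^1$ maps from a neighbourhood of $(x_0,y_0)\in X\times V$ into $V^*$ and $V$, respectively. We study the QVI
$$y\in\Phi(x,y)+K,\qquad \langle F(x,y),y'-y\rangle\ge0\quad\text{for all }y'\in\Phi(x,y)+K. \tag{1.1}$$
Define $f(x,y)=(y-\Phi(x,y),F(x,y))$ and
$$\mathcal G(K)=\{(z,\xi)\in K\times V^*\mid\langle\xi,u-z\rangle\ge0\text{ for all }u\in K\}.$$
The elements of $\mathcal G(K)$ are called *states*. For $q\in Z$ let
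$$S(x,q)=\{y\mid f(x,y)+q\in\mathcal G(K)\},$$
so that (1.1) means $y\in S(x,0)$. We assume that $g_0=(z_0,\xi_0):=f(x_0,y_0)$ is a state. The symbols $f'$, $f_y$, $F_y$, $\Phi_x$, $\Phi_y$ denote derivatives at $(x_0,y_0)$.

The solution $y_0$ is *strongly regular* if $S$ has a single-valued lipschitzian localization around $(x_0,0)$ for $y_0$. By Robinson's theorem ([19], [9, Chapter 5]), this holds as soon as the linearized solution map
$$q\mapsto\{v\mid g_0+f_yv+q\in\mathcal G(K)\} \tag{1.2}$$
has such a localization around $0$ for $0$.

Let $V_h\subset V$ be the Lagrange finite element space of a fixed degree, and $I_h$ the nodal interpolation operator. The nodal basis is $(\varphi_j)$, where $j$ specifies a node and a component. We write $v_j$ for the coefficients of $v\in V_h$, and $\xi_j=\langle\xi,\varphi_j\rangle$. Given mesh-dependent bounds $-\infty\le\alpha_j<\beta_j\le\infty$, put
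$$K_h=\{z\in V_h\mid\alpha_j\le z_j\le\beta_j\text{ for all }j\}.$$
Replacing $\Phi$ by an approximation $\Phi_h$ with values in $V_h$ gives a map $f_h$. For $q\in Z_h:=V_h\times V^*$ let
$$S_h(x,q)=\{y\in V_h\mid f_h(x,y)+q\in\mathcal G(K_h)\}.$$

The following assumptions are in force in Sections 1–3.

**(A1)** The operators $\Phi_y$ and $F_y-A$ are compact, where $A:V\to V^*$ is bounded, linear and coercive, and $\phi A-A\phi$ is compact for each scalar $\phi\in C^\infty(\bar\Omega)$.

**(A2)** The sets $K_h$ Mosco-converge to $K$, and $K-K$ spans a dense subspace of $V$.

**(A3)** Finite bounds $\alpha_j,\beta_j$ occur only in the first component.

**(A4)** On a fixed neighbourhood of $(x_0,y_0)$ the maps $\Phi_h$ are $C^1$ and converge pointwise to $\Phi$. As $(h,x,y)\to(0,x_0,y_0)$, one has $\nabla_y\Phi_h(x,y)\to\Phi_y$ in operator norm and $\nabla_x\Phi_h(x,y)k\to\Phi_xk$ for each $k\in X$.

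By Rellich's theorem, the commutator condition holds for second-order systems in divergence form with bounded coefficients. The density in (A2) is automatic for one obstacle, and for two $H^1$ obstacles at a positive distance. Assumption (A3) admits all scalar problems, as well as frictionless contact along a flat part of the boundary of an elastic body. Since $\Phi_y$ is compact, (A4) holds for $\Phi_h=\pi_h\Phi$ whenever the bounded linear maps $\pi_h:V\to V_h$ tend pointwise to the identity.

By (A4) and the uniform boundedness principle,
$$f_h(x,y)\to g_0,\qquad \nabla_yf_h(x,y)\to f_y,\qquad \nabla_xf_h(x,y)=O(1) \tag{1.3}$$
as $(h,x,y)\to(0,x_0,y_0)$.

Put $B(z,\xi)=Az-\xi$. Then $Bf_y$ is compact. By the Lions–Stampacchia theorem, for each $\zeta\in Z$ there is exactly one state $R\zeta\in\mathcal G(K)$ with $BR\zeta=B\zeta$. Define $R_h\zeta\in\mathcal G(K_h)$ in the same way. These states are uniformly lipschitzian functions of $B\zeta$, and $R_h\zeta\to R\zeta$ by [15]. Both $\zeta-R\zeta$ and $\zeta-R_h\zeta$ have the form $(e,Ae)$.

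LEMMA 1.1:

(a) *For $\phi\in C^\infty(\bar\Omega)$ and $v_h\in V_h$, one has $\|I_h(\phi v_h)-\phi v_h\|\le c_\phi h\|v_h\|$.*

(b) *If $v_h\in V_h$ and $v_h\to v$ in $V$, then $I_h(v_h^+)\to v^+$ in $V$.*

(c) *Let $u,w\in H^1(\Omega)$ be scalar, with $u$ between $0$ and $w$. Then there are smooth functions $0\le\phi_\varepsilon\le1$ such that $\phi_\varepsilon w\rightharpoonup u$ in $H^1(\Omega)$.*

*Proof*: Part (a) is the superapproximation property of Nitsche and Schatz [16]. If $r$ is the polynomial degree, the derivatives of $v_h$ of order $r+1$ vanish on each simplex $\tau$. Inverse estimates therefore give
$$|\phi v_h|_{W^{r+1,\infty}(\tau)}\le c_\phi h_\tau^{1-r-d/2}\|v_h\|_{H^1(\tau)},$$
and the interpolation estimate yields (a).

In (b) we may take $m=1$. The difference $I_h(v_h^+)-v_h^+$ vanishes outside the union $\Omega_h$ of the simplices on which $v_h$ has a zero. Scaling on these simplices gives
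$$\|v_h\|_{L^2(\Omega_h)}\le ch\|v_h\|,\qquad \|I_h(v_h^+)-v_h^+\|\le c\|\nabla v_h\|_{L^2(\Omega_h)}.$$
By the first inequality, the measure of $\Omega_h\cap\{|v|>\varepsilon\}$ tends to zero for each $\varepsilon>0$. Since $\nabla v=0$ almost everywhere on $\{v=0\}$, the right-hand side of the second inequality tends to zero. Finally, $v_h^+\to v^+$.

For (c) we use Friedrichs' commutator argument. Extend $u,w$ to $H^1(\mathbb R^d)$ and replace the extension of $u$ by $u\sqcap w$. Write $u=\phi w$ with a measurable $0\le\phi\le1$, and mollify: $\phi_\varepsilon=\rho_\varepsilon*\phi$. Then
$$w\nabla\phi_\varepsilon=\nabla(\rho_\varepsilon*u)+\int\nabla\rho_\varepsilon(s)\,\phi(\cdot-s)\,\big(w-w(\cdot-s)\big)\,ds .$$
The $L^2$ norm of the right-hand side is at most $\|\nabla u\|_{L^2}+c\|\nabla w\|_{L^2}$. Thus $\phi_\varepsilon w$ is bounded in $H^1$, and it converges to $u$ in $L^2$. □

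Let $\sqcap_h$ be the operation $\sqcap$ applied to nodal values. It is composed of linear operations and nodal positive parts. Hence $u_h\to u$ and $v_h\to v$ imply $u_h\sqcap_hv_h\to u\sqcap v$.

It follows that *$K$ contains each $w\in V$ lying between two elements $u,v$ of $K$*. Indeed, for approximations $u_h,v_h\in K_h$ and $w_h\in V_h$, the functions $u_h+(v_h-u_h)\sqcap_h(w_h-u_h)$ belong to $K_h$ and tend to $w$. Moreover, by (A3), $K$ is invariant under addition of functions with vanishing first component.

An index $j$ is *inactive* for a discrete state $(z,\xi)$ if $\alpha_j<z_j<\beta_j$, and *strongly active* if $\xi_j\ne0$. For discrete states $g=(z,\xi)$ and $g'=(z',\xi')$, let $\mathcal T_h(g,g')$ be the cone of all $(w,\eta)\in Z_h$ such that
$$\begin{gathered}w_j\eta_j\le0,\qquad w_j\xi_j\le0\le w_j\xi_j'\qquad\text{for all }j,\\ \eta_j=0\quad\text{if }j\text{ is inactive for both }g\text{ and }g'.\end{gathered} \tag{1.4}$$
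Testing the two variational inequalities index by index shows that $g-g'\in\mathcal T_h(g,g')$.

Call a vector of weights $\theta_j\in[0,1]$ *admissible* for $g$ if $\theta_j=1$ at the inactive indices and $\theta_j=0$ at the strongly active ones. Then $\mathcal T_h(g,g)$ is the union, over all admissible $\theta$, of the subspaces
$$\mathcal L_\theta=\{(w,\eta)\in Z_h\mid\theta_j\eta_j+(1-\theta_j)w_j=0\text{ for all }j\}.$$
For one-sided bounds, the matrices of the square systems $\nabla_yf_h(x,y)v\in\mathcal L_\theta$ form exactly the convex hull in [17, Section 3].

The continuous counterpart of these cones is the cone $\mathcal T$ of all $(w,\eta)\in Z$ such that, for $u\in V$,
$$\langle\xi_0,u\rangle=0\ \text{ and }\ \langle\eta,u\rangle\le0\qquad\text{if }u\text{ lies between }0\text{ and }w, \tag{1.5}$$
$$\langle\eta,u\rangle=0\qquad\text{if }z_0\pm u\in K. \tag{1.6}$$
For the undiscretized obstacle problem, related weak limits are described by capacitary measures in [18].

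Below, a subscript $n$ also replaces $h_n$, where $h_n\to0$.

PROPOSITION 1.2: *Let $g_n,g_n'\in\mathcal G(K_n)$ converge to $g_0$. Suppose that $\zeta_n\in\mathcal T_n(g_n,g_n')$ converges weakly to $\zeta=(w,\eta)$ and that $B\zeta_n$ converges in norm. Then $\zeta\in\mathcal T$. If in addition $\langle\eta,w\rangle=0$, then $\zeta_n\to\zeta$ in norm.*

*Proof*: Write $\zeta_n=(w_n,\eta_n)$. Let $z_0\pm u\in K$, and choose $a_n^\pm\in K_n$ converging to $z_0\pm u$. The functions
$$u_n=(a_n^+-z_n)\sqcap_n(z_n-a_n^-)\sqcap_n(a_n^+-z_n')\sqcap_n(z_n'-a_n^-)$$
converge to $u$. Each index at which $u_n$ is nonzero is inactive for both states. Hence $\langle\eta_n,u_n\rangle=0$, which gives (1.6).

Let $\phi$ be smooth. Multiply the inequalities in (1.4) by the nodal values of $\phi^2$ and sum. Lemma 1.1(a) yields
$$\langle\xi_0,\phi^2w\rangle=0,\qquad\limsup\,\langle\eta_n,\phi^2w_n\rangle\le0.$$
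The function
$$v\mapsto\langle Av,\phi^2v\rangle=\langle A(\phi v),\phi v\rangle+\langle(\phi A-A\phi)v,\phi v\rangle$$
is weakly sequentially lower semicontinuous by (A1). Since $\eta_n=Aw_n-B\zeta_n$, we obtain $\langle\eta,\phi^2w\rangle\le0$. Applying these conclusions to $\sqrt{\phi+\varepsilon}$ gives
$$\langle\xi_0,\phi w\rangle=0,\qquad\langle\eta,\phi w\rangle\le0\qquad\text{for all smooth }\phi\ge0.$$
By (A3) and (1.6), both $\xi_0$ and $\eta$ act only on the first component. Thus Lemma 1.1(c) proves (1.5).

Finally, $\langle Aw_n,w_n\rangle\le\langle B\zeta_n,w_n\rangle\to\langle Aw-\eta,w\rangle$. If $\langle\eta,w\rangle=0$, coercivity gives $w_n\to w$, and then $\eta_n\to\eta$. □

We next show that every such weak limit can be reproduced, in norm, by the continuous problem. Put
$$\mathcal D=\{\zeta\in Z\mid g_0+t\zeta\in\mathcal G(K)\text{ for all small }t>0\},\qquad \mathcal R(z)=\bigcup_{t>0}t(K-z).$$
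The truncations below are in the spirit of Mignot's proof of polyhedricity [14].

PROPOSITION 1.3: $\mathcal T\subset\operatorname{cl}(\mathcal D-\mathcal D)$.

*Proof*: Let $(w,\eta)\in\mathcal T$. By (A2), there are $r^1,r^2\in\mathcal R(z_0)$ for which $\tilde w=w\sqcap(r^1-r^2)$ is as close to $w$ as we wish. Put
$$p^1=\tilde w\sqcap r^1,\qquad p^2=p^1-\tilde w.$$
Each $p^i$ lies between $0$ and $r^i$, so $p^i\in\mathcal R(z_0)$. Also, $p^1$ and $-p^2$ lie between $0$ and $\tilde w$, so $\langle\xi_0,p^i\rangle=0$ by (1.5).

Fix $t>0$ with $z_0+2tp^i\in K$, and put $z^i=z_0+tp^i$. The dual cone of $\mathcal R(z^i)$ is
$$N_i=\{\mu\in V^*\mid\mu\ge0\text{ on }\mathcal R(z_0),\ \langle\mu,p^i\rangle=0\},$$
and $\{p^i\}\times N_i\subset\mathcal D$. It therefore suffices to prove that $\eta\in\operatorname{cl}(N_1-N_2)$.

Otherwise, separation provides $u$ with $\langle\eta,u\rangle<0$, $u\in\operatorname{cl}\mathcal R(z^1)$ and $-u\in\operatorname{cl}\mathcal R(z^2)$. Approximate $u$ by $u^1\in\mathcal R(z^1)$ and by $u^2\in-\mathcal R(z^2)$, and replace it by a small positive multiple of $u^1\sqcap u^2$. We may thus assume that
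$$\langle\eta,u\rangle<0,\qquad z^1+u\in K,\qquad z^2-u\in K.$$
Split $u=u'+u''$ with $u'=u\sqcap(-t\tilde w)$. By (1.5), $\langle\eta,u'\rangle\ge0$.

We claim that $z_0+u''$ lies between $z_0$ and $z^1+u$, and that $z_0-u''$ lies between $z_0$ and $z^2-u$. By symmetry, consider a point and a component where $\tilde w\ge0$. There $z^2\le z_0\le z^1$ and $z^1-z^2=t\tilde w$.

- If $u\ge0$, then $u''=u$.
- If $-t\tilde w\le u<0$, then $u''=0$.
- If $u<-t\tilde w$, then $u''<0$, $z^1+u=z^2+u''$ and $z^2-u=z^1-u''$.

The claim follows in each case. Hence $z_0\pm u''\in K$, and $\langle\eta,u''\rangle=0$ by (1.6). This contradicts $\langle\eta,u\rangle<0$. □

## 2. THE MESH INDEPENDENCE OF STRONG REGULARITY

THEOREM 2.1: *Under* (A1)–(A4) *the following statements are equivalent.*

(i) *The solution $y_0$ is strongly regular.*

(ii) *There are neighbourhoods $\mathcal O$ of $(x_0,0)$ and $\mathcal U$ of $y_0$, and a constant $\ell$, such that for all small $h$ the map $S_h(\cdot)\cap\mathcal U$ is single-valued and lipschitzian with modulus $\ell$ on $\mathcal O\cap(X\times Z_h)$.*

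*If they hold, then for all small $h$ and all $x$ in a fixed neighbourhood of $x_0$, the local solutions $y=S(x,0)$ and $y_h=S_h(x,0)$ have two further properties. For each $\theta$ admissible for $f_h(x,y_h)$,*
$$\|v\|\le c\operatorname{dist}\big(\nabla_yf_h(x,y_h)v,\mathcal L_\theta\big)\qquad\text{for all }v\in V_h. \tag{2.1}$$
*With $g=f(x,y)$,*
$$\|y_h-y\|\le c\big(\|R_hg-g\|+\|\Phi_h(x,y)-\Phi(x,y)\|\big). \tag{2.2}$$

Inequality (2.1) is a uniform version of the nonsingularity hypothesis of [17]. The first term in (2.2) is the finite element error of an ordinary linear coercive obstacle problem. It always tends to zero, and it is $O(h)$ in the $H^2$-regular setting of [10].

*Proof*: We use twice the following consequence of the Brouwer–Schauder theorem on invariance of domain.

(C) Let $E$ be a continuous compact perturbation of the identity on a closed ball with centre $\bar y$ and radius $r$. If $\|y-y'\|\le c\|E(y)-E(y')\|$ on this ball and $c\|E(\bar y)\|<r$, then $E$ has a zero.

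Indeed, the image of the open ball is open, the image of the closed ball is closed, and the image of the sphere has distance at least $r/c$ from $E(\bar y)$.

*Step 1: the continuous estimate.* Assume (i). For $v\in V$, $\zeta^1,\zeta^2\in\mathcal D$ and small $t>0$,
$$y_0\in S(x_0,t\zeta^2),\qquad y_0+tv\in S\big(x_0,t\zeta^1-tf_yv+o(t)\big).$$
Thus $\|v\|\le c\|f_yv-(\zeta^1-\zeta^2)\|$. Proposition 1.3 gives
$$\|v\|\le c\operatorname{dist}(f_yv,\mathcal T). \tag{2.3}$$

*Step 2: the discrete estimate.* We claim that there are $c,\delta>0$ with
$$\|v\|\le c\operatorname{dist}\big(f_yv,\mathcal T_h(g,g')\big)\qquad\text{for all }v\in V, \tag{2.4}$$
whenever $h<\delta$ and the discrete states $g,g'$ are within $\delta$ of $g_0$.

If not, there are $h_n\to0$, states $g_n,g_n'\to g_0$, unit vectors $v_n\rightharpoonup v$, and elements $\zeta_n=f_yv_n+o(1)$ of $\mathcal T_n(g_n,g_n')$. Since $Bf_y$ is compact, Proposition 1.2 applies and gives $f_yv\in\mathcal T$. So $v=0$ by (2.3). The last assertion of that proposition now gives $\zeta_n\to0$. Hence $v_n-\Phi_yv_n\to0$, and compactness of $\Phi_y$ yields $v_n\to0$, a contradiction.

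Let $y\in S_h(x,q)$ and $y'\in S_h(x',q')$, and let $g,g'$ be the corresponding states. Use $v=y-y'$ and $g-g'\in\mathcal T_h(g,g')$ in (2.4). By (1.3) the linearization error can be absorbed, so
$$\|y-y'\|\le c(\|x-x'\|+\|q-q'\|), \tag{2.5}$$
provided that $h$ is small and both triples lie in a fixed neighbourhood of $(x_0,0,y_0)$.

*Step 3: existence of discrete solutions.* Fix $(x,q)$. For $y\in V_h$ put $\zeta=f_h(x,y)+q$, and define $E(y)\in V_h$ by
$$\zeta-R_h\zeta=(E(y),AE(y)).$$
Then $y\in S_h\big(x,q-(E(y),AE(y))\big)$. Moreover, $E(y)\to0$ as $(h,x,q,y)\to(0,x_0,0,y_0)$.

Choose $\bar y_h\in V_h$ converging to $y_0$. By (2.5), the first inequality in (C) holds on a ball in $V_h$ around $\bar y_h$ of a small fixed radius. The second holds after further restricting $h$ and $(x,q)$. So $E$ has a zero, which belongs to $S_h(x,q)$. Together with (2.5), this proves (ii).

*Step 4: the further properties.* Let $\varepsilon$ be the sum in parentheses in (2.2), and let $\hat z$ be the first component of $R_hg$. The function $\hat y=\hat z+\Phi_h(x,y)\in V_h$ satisfies $\|\hat y-y\|\le\varepsilon$. It belongs to $S_h(x,q)$ for $q=R_hg-f_h(x,\hat y)$, and $\|q\|\le c\varepsilon$. If $\varepsilon$ is below a fixed threshold, (2.5) gives (2.2). Otherwise (2.2) follows from the boundedness of the local solutions.

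In particular $S_h(x_0,0)\to y_0$. Now (2.1) follows from (2.4) and (1.3).

*Step 5: the converse.* Assume (ii), and let $y\in S(x,q)$ with $(x,q,y)$ near $(x_0,0,y_0)$. Choose $\tilde y_h\in V_h$ converging to $y$, and put
$$q_h=R_h\big(f(x,y)+q\big)-f_h(x,\tilde y_h).$$
Then $q_h\in Z_h$, $q_h\to q$ and $\tilde y_h\in S_h(x,q_h)$. Applying this to two solutions shows that (2.5) holds for the continuous problem.

The remainder $f(x_0,y_0+v)-g_0-f_yv$ has an arbitrarily small Lipschitz constant near $v=0$. Hence the same kind of estimate holds for the small solutions of (1.2).

Repeat Step 3 in $V$, with $R$ in place of $R_h$ and with $\zeta=g_0+f_yv+q$. Since $\Phi_y$ and $Bf_y$ are compact, the resulting map $E$ is a compact perturbation of the identity. By (C), the linearized problem has a small solution for each small $q$. Robinson's theorem gives (i). □

*Remark*: Step 2 uses only that $f_yv\in\mathcal T$ implies $v=0$. This implication can therefore serve to verify (i).

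EXAMPLE 2.1: The density condition in (A2) cannot be omitted. Take linear elements in $H_0^1(\Omega)$, $\Phi=\Phi_h=0$, and $F(y)=-\Delta y-\lambda y$ with $\lambda$ above the first eigenvalue. The sets $K_h=\{z\mid|z_j|\le h\}$ converge to $K=\{0\}$, for which the solution $0$ is strongly regular. On fine meshes, however, the energy has a nonzero minimizer over $K_h$. It is a second discrete solution, and it tends to $0$.

## 3. SENSITIVITIES AND NEWTON'S METHOD

In this section $y_0$ is strongly regular, and $S(x)$, $S_h(x)$ denote the local solutions for $q=0$. For an admissible $\theta$, let $S_h^\theta(x)k$ be the solution $v\in V_h$ of
$$\nabla f_h(x,S_h(x))(k,v)\in\mathcal L_\theta.$$
By (2.1), the linear operators $S_h^\theta(x)$ are well defined and uniformly bounded.

Passing to the limit in (1.4) at fixed $h$ shows that every element of the Kummer derivative of $S_h$ has the form $S_h^\theta(x)k$. This applies in particular to the directional derivatives computed in [17].

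For a $C^1$ objective $J$, put $\Theta(x)=J(x,S(x))$ and $\Theta_h(x)=J(x,S_h(x))$. Adjoint computations produce elements of
$$\hat\partial\Theta_h(x)=\operatorname{cl\,conv}\{\nabla_xJ+S_h^\theta(x)^*\nabla_yJ\mid\theta\text{ admissible}\},$$
where the gradients are taken at $(x,S_h(x))$. Comparison of support functions shows that this set contains the Clarke gradient $\partial\Theta_h(x)$ [7].

We say that the parameters *act densely* if $f':X\times V\to Z$ has dense range. For example, this holds if $x\in L^2(\Omega;\mathbb R^m)$ is a distributed load and $I-\Phi_y$ is injective.

THEOREM 3.1: *Assume* (A1)–(A4). *Let $y_0$ be strongly regular and let the parameters act densely.*

(a) *For $h_n\to0$, $x_n\to x_0$ and admissible $\theta_n$, every weak cluster point of $S_n^{\theta_n}(x_n)k$ belongs to the Kummer derivative of $S$ at $x_0$ in the direction $k$.*

(b) *The Clarke gradient $\partial\Theta(x_0)$ is the closed convex hull of all weak limits of sequences $\gamma_n\in\hat\partial\Theta_n(x_n)$ with $h_n\to0$, $x_n\to x_0$.*

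*Proof*: Let $v$ be a cluster point as in (a). By (A4) and Proposition 1.2, $f'(k,v)\in\mathcal T$. Given $\varepsilon>0$, use Proposition 1.3 and the density to find $\zeta^1,\zeta^2\in\mathcal D$ and $(k',v')$ with
$$\|f'(k,v)-\zeta^1+\zeta^2\|<\varepsilon,\qquad\|f'(k',v')-\zeta^2\|<\varepsilon.$$
For small $t>0$, the points $y_0+tv'$ and $y_0+t(v'+v)$ solve the continuous problem at $x_0+tk'$ and $x_0+t(k'+k)$, respectively, with perturbations $q$ of norm at most $2t\varepsilon$. Strong regularity gives
$$\|S(x_0+tk'+tk)-S(x_0+tk')-tv\|\le ct\varepsilon.$$
This proves (a).

Let $\gamma_n\rightharpoonup\gamma$ as in (b), and fix $k$. There are admissible $\theta_n$ with
$$\langle\gamma_n,k\rangle\le\nabla J(x_n,S_n(x_n))\big(k,S_n^{\theta_n}(x_n)k\big).$$
By (a), $\langle\gamma,k\rangle$ does not exceed Clarke's directional derivative $\Theta^\circ(x_0;k)$. Thus $\gamma\in\partial\Theta(x_0)$.

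Conversely, choose $x_n\to x_0$ and $t_n\downarrow0$ along which the difference quotients of $\Theta$ tend to $\Theta^\circ(x_0;k)$. By (2.2), we can choose $h_n\to0$ such that $\Theta_n-\Theta=o(t_n)$ at $x_n$ and at $x_n+t_nk$. Lebourg's mean value theorem [7] provides bounded $\gamma_n\in\partial\Theta_n(\tilde x_n)$, with $\tilde x_n\to x_0$, such that $\langle\gamma_n,k\rangle\to\Theta^\circ(x_0;k)$. The two closed convex sets in (b) thus have the same support function. □

*Remark*: Let $U\subset X$ be closed and convex. If $x_n\to x_0$ and $\operatorname{dist}(0,\hat\partial\Theta_n(x_n)+N_U(x_n))\to0$, then (b) gives $0\in\partial\Theta(x_0)+N_U(x_0)$. Under the hypotheses of the theorem, such a limit of computed stationary points is therefore Clarke stationary, however the admissible weights were chosen.

EXAMPLE 3.1: The Kummer derivative in (a) cannot be replaced by the directional derivative. Take linear elements in $H_0^1(\Omega)$, $X=L^2(\Omega)$, $F=-\Delta y-x$, $\Phi=\Phi_h=0$ and $K_h=\{z\mid z_j\ge-h\}$. At $x_0=0$ all indices are inactive. So $S_h'(0;-1)\to-(-\Delta)^{-1}1$, whereas $S'(0;-1)=0$.

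This effect disappears under *strict complementarity*, by which we mean that the critical cone
$$T=\operatorname{cl}\{p\in\mathcal R(z_0)\mid\langle\xi_0,p\rangle=0\}$$
is a subspace.

We also consider the semismooth Newton method for the equation $E(y)=0$ of Step 3, with $(x,q)=(x_0,0)$; compare [1]. Given $y\in V_h$, one computes $g=R_hf_h(x_0,y)$ by solving an ordinary obstacle problem. One then chooses any $\theta$ admissible for $g$ and determines $y^+\in V_h$ from the linear system
$$f_h(x_0,y)+\nabla_yf_h(x_0,y)(y^+-y)-g\in\mathcal L_\theta. \tag{3.1}$$

THEOREM 3.2: *Assume* (A1)–(A4), *and let $y_0$ be strongly regular and strictly complementary.*

(a) *The map $S$ is Gâteaux differentiable at $x_0$, and $S_n^{\theta_n}(x_n)k\to S'(x_0)k$ in norm for all $h_n\to0$, $x_n\to x_0$ and admissible $\theta_n$.*

(b) *For each $\varepsilon>0$ there is $\delta>0$ such that, if $h<\delta$ and $\|y-S_h(x_0)\|<\delta$, then* (3.1) *has a unique solution and*
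$$\|y^+-S_h(x_0)\|\le\varepsilon\|y-S_h(x_0)\|.$$

*Proof*: We first show that $\mathcal T=T\times T^\perp$. If $(p,\mu)\in\mathcal D$, then $\langle\xi_0+t\mu,r-p\rangle\ge0$ for each $r\in\mathcal R(z_0)$ and small $t$. Taking $r=0$ gives $p\in T$. It then follows that $\mu$ is bounded below on the subspace $T$, so $\mu\in T^\perp$. Proposition 1.3 yields one inclusion.

For the other, let $p\in\mathcal R(z_0)$ be annihilated by $\xi_0$, and let $u$ lie between $0$ and $p$. Both $u$ and $p-u$ belong to $\mathcal R(z_0)$, so $u\in T$. By continuity of $\sqcap$, the same conclusion holds for every $p\in T$. Also, $z_0\pm u\in K$ implies $u\in T$. Thus each element of $T\times T^\perp$ satisfies (1.5) and (1.6).

In particular, the convergence in Proposition 1.2 is now always in norm.

(a) Each weak cluster point $v$ of $S_n^{\theta_n}(x_n)k$ satisfies $f'(k,v)\in T\times T^\perp$. By (2.3), this determines $v$ as a bounded linear function of $k$. Proposition 1.2 and compactness of $\Phi_y$ give convergence in norm. The same argument applies to the bounded quotients $(S_n(x_0+t_nk)-S_n(x_0))/t_n$. For any given $t_n\downarrow0$, (2.2) lets us choose $h_n$ so that they differ by $o(1)$ from the quotients of $S$. Hence $v=S'(x_0)k$.

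(b) Unique solvability follows from (2.4) and (1.3). Consider arbitrary sequences $h_n\to0$ and $y_n$ with $0<t_n:=\|y_n-\bar y_n\|\to0$, where $\bar y_n=S_n(x_0)$. Put
$$g_n=R_nf_n(x_0,y_n),\qquad \zeta_n=\frac{g_n-f_n(x_0,\bar y_n)}{t_n},\qquad v_n=\frac{y_n^+-\bar y_n}{t_n}.$$
The sequence $\zeta_n$ is bounded, and $B\zeta_n=Bf_y(y_n-\bar y_n)/t_n+o(1)$ is precompact. By Proposition 1.2, a subsequence of $\zeta_n$ converges in norm to an element of $\mathcal T$.

Equation (3.1) reads
$$\zeta_n':=\nabla_yf_n(x_0,y_n)v_n-\zeta_n+o(1)\in\mathcal T_n(g_n,g_n).$$
By (2.4), $v_n$ is bounded. So $B\zeta_n'$ is precompact too, and a further subsequence of $\zeta_n'$ converges in norm to an element of $\mathcal T$. As $\mathcal T$ is a subspace, $\operatorname{dist}(f_yv_n,\mathcal T)\to0$ along this subsequence, and $v_n\to0$ by (2.3). This excludes any sequence violating (b). □

## 4. TWO CONSTRAINED COMPONENTS

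Let $\Omega=(0,1)^3$, $m=2$, $\Gamma_D=\emptyset$ and $\Phi=\Phi_h=0$. Let $K$ consist of all nonnegative pairs, and $K_h$ of the piecewise linear ones. Write $L=-\Delta+1$ for the Riesz map of $H^1(\Omega)$, and set
$$F(y)=(Ly^1-Ly^2+s,\ Ly^2-s),\qquad s=\kappa\int_\Omega y^1. \tag{4.1}$$
The contact force of the second membrane loads the first, whose mean deflection acts back on the second. Assumptions (A1), (A2) and (A4) hold, with $Ay=(Ly^1-Ly^2,Ly^2)$.

THEOREM 4.1: *There are $\kappa>0$ and a shape-regular, quasi-uniform sequence of meshes with the following properties. The continuous problem* (4.1) *has exactly one solution for every $q\in Z$, and this solution is globally lipschitzian in $q$. On every mesh of the sequence, there are arbitrarily small loads with two distinct, arbitrarily small discrete solutions.*

*Proof*: *The continuous problem.* By linearity of $F$ it suffices to consider $q=(0,a)$. First regard $s$ as a free parameter. The resulting coercive problem has a unique solution $y(s,a)$, which is lipschitzian in $(s,a)$. Its second component solves a scalar obstacle problem with contact force $\xi^2=Ly^2-s+a^2$.

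Increase $s$ by $\sigma>0$. By the comparison principle, $y^2$ increases by some $w\ge0$. The increment $\eta=Lw-\sigma$ of $\xi^2$ satisfies $\langle\eta,u\rangle\le0$ for $0\le u\le w$. Hence $w$ minimizes $\frac12\|u\|^2-\sigma\int u$ over $0\le u\le w$. Taking the positive part does not increase this functional, so $w$ also minimizes it over $u\le w$. Consequently $\eta\le0$.

The first component solves an obstacle problem with load $\xi^2-a^1-a^2$, and is therefore nonincreasing in $s$. For every $\kappa>0$, the continuous function $s-\kappa\int y^1(s,a)$ thus increases in $s$ with slope at least $1$. It has a unique zero, which is lipschitzian in $a$.

*The meshes.* For $n\ge2$ put $\rho=n^{-3}$, the critical scale of [6]. Divide $D=[0,1/n]^3$ into cubes of side $\rho$, and each cube into the six standard tetrahedra around its main diagonal. Let $[\omega_1,\omega_2]$ be the diagonal of an interior cube, and put
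$$p_1=\tfrac34\omega_1+\tfrac14\omega_2,\qquad p_2=\tfrac14\omega_1+\tfrac34\omega_2.$$
Choose two tetrahedra of that cube, with barycentres $b_1,b_2$. Split the $i$-th into four by inserting the node $\nu_i=p_i+\varepsilon(b_i-p_i)$. Extend the mesh to $\Omega$ by repeated reflection in the faces of $D$. For fixed $\varepsilon\in(0,1)$ these meshes are shape-regular and quasi-uniform.

Equip the scalar finite element space on $D$ with the $H^1(D)$ norm. Let $(\cdot,\cdot)_*$ be the dual scalar product and $G$ the inverse Riesz map. With positive constants independent of $n$ and $\varepsilon$, the point evaluations satisfy
$$\|\delta_{\omega_i}\|_*^2\le\frac{c_1}\rho,\qquad\|\delta_{\omega_1}-\delta_{\omega_2}\|_*^2\ge\frac{c_2}\rho,\qquad\|\delta_{\nu_i}-\delta_{p_i}\|_*^2\le\frac{c_3\varepsilon}\rho. \tag{4.2}$$
For the first bound, let $\bar u$ be the mean of $u$ over $D$. An inverse estimate on an unsplit tetrahedron and the Sobolev–Poincaré inequality give
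$$|u(\omega_i)-\bar u|\le c\rho^{-1/2}\|u-\bar u\|_{L^6(D)}\le c\rho^{-1/2}\|\nabla u\|_{L^2(D)},$$
while $|\bar u|\le\rho^{-1/2}\|u\|_{L^2(D)}$ because $|D|=\rho$. For the second bound, test with the hat function at $\omega_1$ of the unsplit mesh. For the third, note that $\nu_i$ and $p_i$ are at distance $O(\varepsilon\rho)$ and belong to a common tetrahedron of volume at least $\varepsilon\rho^3/24$.

Number the points so that $\|\delta_{\omega_1}\|_*\ge\|\delta_{\omega_2}\|_*$. Since $\delta_{p_1}=\frac34\delta_{\omega_1}+\frac14\delta_{\omega_2}$,
$$(\delta_{\omega_1}-\delta_{p_1},\delta_{p_1})_*=\tfrac18\big(\|\delta_{\omega_1}\|_*^2-\|\delta_{\omega_2}\|_*^2\big)+\tfrac1{16}\|\delta_{\omega_1}-\delta_{\omega_2}\|_*^2\ge\frac{c_2}{16\rho}.$$
By (4.2), we can fix $\varepsilon$ so small that for all $n$
$$\gamma:=\frac{(\delta_{\omega_1},\delta_{\nu_1})_*}{\|\delta_{\nu_1}\|_*^2}\ge1+c_4,\qquad c_4>0.$$

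*The two discrete solutions.* Take $\kappa=c_1/c_4$. On $D$ define
$$w^1=G(\gamma\delta_{\nu_1}-\delta_{\omega_1}),\qquad w^2=\frac{\kappa(\gamma-1)}\rho-G\delta_{\omega_1},$$
and extend both functions by reflection. Then $w^1(\nu_1)=0$ and $w^2(\omega_1)\ge0$. Testing with $1$ gives $\int_Dw^1=\gamma-1$, and so $\int_\Omega w^1=(\gamma-1)/\rho>0$.

It follows that $F(w)=\mu-\mu'$ on $V_h$, where
$$\mu=\Big(\gamma\sum\delta_{\nu_1},\,0\Big),\qquad\mu'=\Big(0,\,\sum\delta_{\omega_1}\Big),$$
the sums running over all reflected copies. Extend $\mu,\mu'$ from $V_h$ to bounded functionals on $V$. Both $(I_hw^+,\mu)$ and $(I_hw^-,\mu')$ are discrete states. For each $t>0$, the distinct functions $tI_hw^+$ and $tI_hw^-$ therefore solve the discrete problem with the same perturbation $a=t(\mu-F(I_hw^+))$. It remains to let $t\downarrow0$. □

## CONCLUSION

Within (A1)–(A4), the finite-dimensional theory of [17] holds uniformly under mesh refinement at every strongly regular solution. The reason is contained in Propositions 1.2 and 1.3: the limiting secant directions created by the mesh can already be approximated by perturbing the continuous problem.

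Assumption (A3) enters only in Proposition 1.2. It can be dropped when $A$ acts componentwise, since that proof then applies to each component separately. For coupled principal parts, Theorem 4.1 shows that some further hypothesis is needed in three dimensions. We have not settled whether a condition on the meshes would suffice there, nor the corresponding question for contact with friction.
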